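\documentclass{article}

\usepackage{latexsym}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}

\title{The Bayesian `star paradox' follows from monotonicity of the likelihood}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

{\noindent Keywords: Bayesian phylogenetics, star trees, posterior probability}

{\noindent Running head: A short proof of the star paradox}

\begin{abstract}
When sequences evolve on an unresolved (`star') tree, a Bayesian analysis may nevertheless give almost all of its support to one resolved tree. Steel and Matsen proved that, for three taxa, the chance of this `star paradox' does not vanish as the sequences grow. This note gives a short proof of their theorem in which no marginal likelihood is approximated. The key step is to check the sign of one derivative and then compare the posterior probabilities of a few strips of equal width.
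\end{abstract}

\section{Introduction}

Yang and Rannala (2005) and Lewis, Holder and Holsinger (2005) drew attention to the high posterior probabilities that a resolved tree can receive when the true tree is a star. Kolaczkowski and Thornton (2006) questioned whether this effect survives for very long sequences. Steel and Matsen (2007) showed that it does: on three taxa, each resolution has posterior probability above $1-\epsilon$ with a probability that does not tend to zero.

Two routes to this conclusion are known. Steel and Matsen condition on the probability of a constant site, and use an algebraic inequality to reduce the problem to a ratio of high moments of an auxiliary variable. They estimate these moments, uniformly in the conditioning, and remove the conditioning by a further lemma and a pair of exponential bounds. Falconnet (2010) extended that method to a class of less regular priors, called `tempered'. The second route is to find the limiting distribution of the posterior probabilities by a large-sample approximation of the marginal likelihoods. This was done by Yang (2007) for three taxa and by Susko (2008) for four; see also Yang and Zhu (2018). It gives more information, but a proof along these lines has to expand the log-likelihood, control the error under the integral, and examine the resulting Gaussian integrals.

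Here we show that neither the moment estimates nor the expansion is needed. Suppose that, among $n$ sites, the pattern favouring one tree leads both of its rivals by $c\sqrt n$. Then the likelihood of that tree keeps increasing as we move away from the star trees, over a distance of $2c/\sqrt n$. So only a fraction of about $1/c$ of its posterior mass can lie within $1/\sqrt n$ of the star trees. Further out, its likelihood is at least $c$ times that of either rival.

From Steel and Matsen we retain the ideas of using a central limit event on which one pattern is in excess, and of holding the probability of a constant site fixed near its true value. We also use a special case of the consistency theorem of Freedman (1963), which we prove in one paragraph. The contribution of this note is the monotonicity argument that replaces the remaining steps. The only probabilistic results we quote without proof are the law of large numbers and the central limit theorem.

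\section{Analysis of the three-taxon star tree}

Let $T_1,T_2,T_3$ be the three resolved rooted trees on three taxa. Each has an internal branch of length $t_0\geq 0$, two sister branches of length $t_1>0$, and a third pendant branch of length $t_0+t_1$. Sites evolve independently under the symmetric two-state model. Number the site patterns $xxx,xxy,yxx,xyx$ as $0,1,2,3$. Their probabilities on $T_1$ are (Yang and Rannala 2005)
\begin{align*}
p_0&=\tfrac14\left(1+e^{-4t_1}+2e^{-4(t_0+t_1)}\right),\\
p_1&=\tfrac14\left(1+e^{-4t_1}-2e^{-4(t_0+t_1)}\right),\\
p_2=p_3&=\tfrac14\left(1-e^{-4t_1}\right),
\end{align*}
and on $T_i$ the roles of patterns $1$ and $i$ are exchanged. The star tree $T_0$ with branch length $t_1^0>0$ is the case $(t_0,t_1)=(0,t_1^0)$. Its pattern probabilities $q=(q_0,q_1,q_2,q_3)$ are positive, and $q_1=q_2=q_3$.

As in the arXiv version of Steel and Matsen's paper, call a prior {\em reasonable} if it gives each $T_i$ probability $\frac13$, and gives $(t_0,t_1)$ the same joint density on each tree, this density being continuous and positive on $t_0\geq0$, $t_1>0$. Write $\EE$ for expectation over this density.

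Let ${\bf n}=(n_0,n_1,n_2,n_3)$ be the pattern counts in $n$ sites, and put $m=n_1+n_2+n_3$. The likelihood on $T_i$ is
$$L_i=p_0^{n_0}p_1^{n_i}p_2^{m-n_i},$$
and the posterior probability $\PP(T_i|{\bf n})$ is proportional to $\EE[L_i]$. We write $\Pr$ for probabilities concerning data generated on $T_0$.

\begin{theorem}[Steel and Matsen]
\label{main}
For every $t_1^0>0$ and $\epsilon>0$ there is a $\delta>0$ such that, for every reasonable prior and each $i=1,2,3$,
$$\liminf_{n\to\infty}\ \Pr\big[\,\PP(T_i|{\bf n})>1-\epsilon\,\big]\geq\delta.$$
In particular, this probability does not converge to $0$.
\end{theorem}

\noindent{\em Proof of Theorem~\ref{main}.}
By symmetry we may take $i=1$. Measure the departure from a star tree by
\begin{equation}
\label{w}
w=\frac{p_1}{p_2}-1=\frac{2(1-e^{-4t_0})}{e^{4t_1}-1}\geq0.
\end{equation}
Then $p_2=(1-p_0)/(3+w)$ and $p_1=(1+w)p_2$, so
\begin{equation}
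\label{lik}
L_i=p_0^{n_0}(1-p_0)^m\,\frac{(1+w)^{n_i}}{(3+w)^m}.
\end{equation}
We use $(p_0,w)$ as coordinates. The branch lengths are recovered from $e^{-4t_1}=1-4p_2$ and $e^{-4(t_0+t_1)}=p_0-p_1$. Hence the change of coordinates is one-to-one, and is smooth in both directions near the true point $(p_0,w)=(q_0,0)$, where $t_0\geq0$ corresponds to $w\geq0$. The prior density $g$ of $(p_0,w)$ is therefore continuous and positive near that point, on the side $w\geq 0$. Fix $s>0$ so small that $g$ is positive and varies by a factor of at most $2$ on the rectangle
$$B=[q_0-s,q_0+s]\times[0,s].$$
Let $\Pi$ be the posterior distribution of $(p_0,w)$ on $T_1$, which has density $L_1g/\EE[L_1]$. The following standard fact is proved in the Appendix.

\begin{lemma}
\label{cons}
As $n\to\infty$, the posterior mass $\Pi(\overline B)$ of the complement $\overline B$ of $B$ converges to $0$ in probability.
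\end{lemma}

Fix an integer $c>8/\epsilon$, and consider the event
$$F:\quad n_1-n_2\geq c\sqrt n\ \mbox{ and }\ n_1-n_3\geq c\sqrt n.$$
The vector $(n_1-n_2,n_1-n_3)$ is a sum of $n$ independent, identically distributed vectors with mean zero and non-singular covariance matrix $q_1\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$. By the central limit theorem, $\Pr[F]$ tends to a limit $\delta>0$. Suppose now that $F$ occurs and that $2c/\sqrt n\leq s$.

By (\ref{lik}),
$$\frac{\partial\log L_1}{\partial w}=\frac{n_1}{1+w}-\frac{m}{3+w}=\frac{(n_1-n_2)+(n_1-n_3)-(n_2+n_3)w}{(1+w)(3+w)}.$$
The last numerator is at least $2c\sqrt n-nw$. Thus, for each fixed $p_0$, {\em the likelihood $L_1$ is increasing in $w$ on $[0,2c/\sqrt n]$.}

Cut the part of $B$ with $w\leq 2c/\sqrt n$ into $2c$ strips of width $1/\sqrt n$ in the $w$ direction, and let $S$ be the first strip, on which $w\leq1/\sqrt n$. Translating $S$ onto any of these strips does not decrease $L_1$, and at worst halves $g$. So each of the $2c$ strips has posterior mass at least $\frac12\Pi(S)$, and therefore
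\begin{equation}
\label{strip}
\Pi(S)\leq 1/c.
\end{equation}

For $j=2,3$, equation (\ref{lik}) gives $L_1/L_j=(1+w)^{n_1-n_j}\geq1+cw\sqrt n$. Hence $L_j/L_1$ is at most $1$ everywhere, and at most $1/c$ on $B\setminus S$. Consequently
\begin{equation}
\label{ratio}
\frac{\PP(T_j|{\bf n})}{\PP(T_1|{\bf n})}=\frac{\EE[L_j]}{\EE[L_1]}=\int\frac{L_j}{L_1}\,d\Pi\ \leq\ \Pi(\overline B)+\Pi(S)+\frac1c.
\end{equation}
Adding the cases $j=2,3$, and using (\ref{strip}) and $\PP(T_1|{\bf n})\leq1$, we obtain
$$1-\PP(T_1|{\bf n})\leq2\,\Pi(\overline B)+4/c.$$
The right side is less than $\epsilon$ whenever $\Pi(\overline B)\leq\epsilon/4$. By Lemma~\ref{cons}, the probability that both this inequality and $F$ hold tends to $\delta$.
\hfill$\Box$

\subsection{Concluding remarks}

The proof uses the prior density only near $(0,t_1^0)$, and never differentiates it. Unequal positive prior probabilities on the three trees would multiply the bound in (\ref{ratio}) by a constant, which a larger $c$ absorbs.

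Some priors used in practice vanish or are unbounded at $t_0=0$. The next two claims, which play no part in the proof above, describe what can happen then. Both are proved in the Appendix.
\begin{itemize}
\item[(i)] Suppose that, near $(0,t_1^0)$, the prior density lies between two positive constant multiples of $t_0^{\alpha-1}|\log t_0|^{\beta}$, where $\alpha>0$ and $\beta$ is real. Then the conclusion of Theorem~\ref{main} holds, with $\delta$ depending on the prior.
\item[(ii)] For each $t_1^0>0$ there is a prior density, continuous and positive on the open quadrant $t_0,t_1>0$, for which each $\PP(T_i|{\bf n})$ converges to $\frac13$ in probability.
\end{itemize}
Claim (i) covers independent gamma priors of any shape. It also covers the densities $\log(1/t_0)$ and $4t_0\log(1/t_0)$ on $(0,1)$, which Falconnet (2010) gives as examples that are not tempered (his class, in turn, contains priors that have no density). Claim (ii) shows that the boundary $t_0=0$ cannot be left out of the definition of a reasonable prior. Steel and Matsen's proof likewise uses the hypothesis on that boundary.

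\section*{References}

\noindent
Falconnet M. 2010. Priors for the Bayesian star paradox. Math. Biosci. 228: 90--99. arXiv:0911.0733.

\noindent
Freedman DA. 1963. On the asymptotic behavior of Bayes' estimates in the discrete case. Ann. Math. Statist. 34: 1386--1403.

\noindent
Kolaczkowski B, Thornton JW. 2006. Is there a star tree paradox? Mol. Biol. Evol. 23: 1819--1823.

\noindent
Lewis PO, Holder MT, Holsinger KE. 2005. Polytomies and Bayesian phylogenetic inference. Syst. Biol. 54: 241--253.

\noindent
Steel M, Matsen FA. 2007. The Bayesian `star paradox' persists for long finite sequences. Mol. Biol. Evol. 24: 1075--1079. arXiv:q-bio/0611007.

\noindent
Susko E. 2008. On the distributions of bootstrap support and posterior distributions for a star tree. Syst. Biol. 57: 602--612.

\noindent
Yang Z. 2007. Fair-balance paradox, star-tree paradox, and Bayesian phylogenetics. Mol. Biol. Evol. 24: 1639--1655.

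\noindent
Yang Z, Rannala B. 2005. Branch-length prior influences Bayesian posterior probability of phylogeny. Syst. Biol. 54: 455--470.

\noindent
Yang Z, Zhu T. 2018. Bayesian selection of misspecified models is overconfident and may cause spurious posterior probabilities for phylogenetic trees. Proc. Natl. Acad. Sci. USA 115: 1854--1859. arXiv:1810.05398.

\section{Appendix: Proofs of Lemma~\ref{cons} and of the two claims}

\noindent{\em Proof of Lemma~\ref{cons}.}
On the compact set of probability vectors $p=(p_0,p_1,p_2,p_3)$, the continuous function $H(p)=\prod_k p_k^{q_k}$ has its unique maximum at $q$, by the weighted arithmetic--geometric mean inequality applied to the numbers $p_k/q_k$. Outside $B$ the vector $p$ is bounded away from $q$, because $(p_0,w)$ is a continuous function of $p$ at $q$. We can therefore choose numbers $a,b$ and a smaller rectangle $B'\subset B$ containing $(q_0,0)$ such that
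$$\sup_{\overline B}H<a<b<\inf_{B'}H.$$
Regard the data as the first $n$ sites of an infinite sequence. Almost surely $n_k/n\to q_k>0$ for each $k$, and then $L_1^{1/n}=\prod_kp_k^{n_k/n}$ converges to $H$ uniformly in $p$. So for all large $n$ we have $L_1\leq a^n$ on $\overline B$ and $L_1\geq b^n$ on $B'$, which gives
$$\Pi(\overline B)\leq\frac{a^n}{b^n\int_{B'}g}\longrightarrow0.$$
\hfill$\Box$

\medskip
This completes the proof of Theorem~\ref{main}. For the two claims, note that the proof of the lemma asks of the prior only that every neighbourhood of the true point has positive probability.

\medskip
\noindent{\em Proof of Claim (i).}
Only (\ref{strip}) has to be replaced. Put $\phi(w)=w^{\alpha-1}|\log w|^\beta$ and $G(u)=\int_0^u\phi$. By (\ref{w}), $w/t_0$ has a finite positive limit at $(0,t_1^0)$. So, for small $s$, the ratio $g/\phi(w)$ lies between two positive constants on $B$; let $K$ be the larger divided by the smaller. On $F$, and for fixed $p_0$, monotonicity shows that the $\phi$-weighted average of $L_1$ over $[0,1/\sqrt n]$ is at most its $\phi$-weighted average over $[0,2c/\sqrt n]$. Integrating over $p_0$ gives
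$$\Pi(S)\leq K\,\frac{G(1/\sqrt n)}{G(2c/\sqrt n)}.$$
By l'H\^opital's rule the right side tends to $K(2c)^{-\alpha}$. Use this bound in (\ref{ratio}), with $c$ chosen so that $K(2c)^{-\alpha}+1/c<\epsilon/4$.
\hfill$\Box$

\medskip
\noindent{\em Proof of Claim (ii).}
Let $\phi(w)=1/(w\log^2w)$, so that $\int_0^u\phi=1/|\log u|$ for $u<1$. Take $s<1$ small. As $\phi$ is integrable at $0$, there is a prior density, continuous and positive on the open quadrant, for which $g$ is a constant multiple of $\phi(w)$ on $B$. By symmetry Lemma~\ref{cons} applies to each tree. With (\ref{lik}), it shows that the three values $\EE[L_i]$ are proportional, up to factors tending to $1$ in probability, to
$$I_i=\int_0^s\lambda_i(w)\phi(w)\,dw,\qquad\mbox{where }\ \lambda_i(w)=\frac{(1+w)^{n_i}}{(1+w/3)^m}.$$
Suppose that $m\geq q_1n$ and $|n_i-m/3|\leq C\sqrt n$ for $i=1,2,3$. For large $n$, this event has probability as close to $1$ as we wish if the constant $C$ is large enough. Put $v=w\sqrt n$. From
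$$\log\lambda_i=\left(n_i-\frac m3\right)\log(1+w)-\frac m3\log\left(1+\frac{9w^2+w^3}{27(1+w)}\right)$$
we get $-Cv-v^2\leq\log\lambda_i\leq Cv-\gamma v^2$ for $0\leq w\leq s$, with a constant $\gamma>0$. Hence $\lambda_i$ differs from the indicator function of $\{v\leq1\}$ by at most a constant multiple of $\min(v,1/v)$. The integral of this indicator against $\phi$ is $2/\log n$. Splitting the range at $w=n^{-1/4}$ gives
$$\int_0^s\min(v,1/v)\,\phi(w)\,dw\leq\frac{16}{\log^2n}\int_0^\infty\min(v,1/v)\,\frac{dv}{v}+\frac{n^{-1/4}}{|\log s|}=O\left(\frac1{\log^2n}\right).$$
So on this event $I_i=(2+o(1))/\log n$ for each $i$, and the claim follows.
\hfill$\Box$

\end{document}
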